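# Limits of Path Diversity: Sharp Bounds on the Gain over Evenly Spaced MDS Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fashandi, Oveis Gharan and Khandani computed the exponent with which the probability of irrecoverable loss decays in the number of paths, when a *Maximum Distance Separable* (MDS) block is sent with even spacing and optimal rates. We determine how far an arbitrary causal code and packet schedule, with the same overhead and delay, can improve this exponent. We assume no feedback, no binding bandwidth limit, and an overhead too small to rule out failures. As in their work, even spacing is evaluated in the limit of many packets per path.

On independent Gilbert-Elliott paths, a positive exponent can always be improved, but by less than 25%. Moreover, even spacing with delay $3T/2$ outperforms every scheme with delay $T$, and the constant $3/2$ is exact. When losses are driven by finite reversible hidden Markov chains, each possibly shared by several paths, the exponent can be multiplied by at most the *golden ratio*. Birth-death chains shared by two paths show that this constant is also exact. Without reversibility, the largest gain over chains with $s$ states is $\Theta(s)$.

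## I. Introduction

Packet losses in a network arrive in bursts, and a delay-limited application cannot wait for the bursts to average out over time. *Path diversity* averages them over several routes instead, by spreading a *Forward Error Correction* (FEC) block across the routes [1], [2].

Reference [1] analyzes this technique for $L$ independent Gilbert-Elliott paths. It finds the asymptotically optimal rates and the exponent $u$ for which the loss probability behaves as $e^{-uL}$. Two design decisions precede that optimization: the code is a block code, and the packets on each path are evenly spaced in time.

Both decisions can be questioned. Reference [3] poses the problem of optimal packet timing. It proves that even spacing is optimal for repetition codes, gives a $[4,3]$ code for which it is not, and reports from simulations that even spacing is usually close to optimal. Streaming codes can mix several frames under a deadline [4], and reference [5] evaluates specific streaming codes on the Gilbert-Elliott channel. We know of no earlier bound, uniform in the channel parameters, on how much these freedoms can add to the exponent of [1]. The same is true for hidden Markov loss models, which [1] mentions but does not analyze.

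In this work, we prove such bounds and construct channels that meet them. Let $u(T)$ be the exponent of even spacing with delay $T$, and let $u^\star(T)$ be the best exponent of any scheme without feedback. Under the assumptions of Section II, and when the exponents are positive, the results are as follows.

| Loss model | Bound | Tightness |
|---|---|---|
| Gilbert-Elliott | $u(T)<u^\star(T)<u(3T/2)$ | $3/2$ is exact |
| Gilbert-Elliott | $u^\star(T)<\frac54u(T)$ | the ratio can exceed $1.138$ |
| Reversible hidden chains | $u^\star(T)\le\frac{1+\sqrt5}{2}u(T)$ | exact if two paths may share a chain |
| Any chains with at most $s$ states | $u^\star(T)\le(16s+1)u(T)$ | order $s$ is exact |

Our bound on $u^\star$ is a routine combination of Pinsker's argument for nonblock codes [6], [7] with the Donsker-Varadhan change of measure [8]. The main work is to compare this bound with $u$ at a fixed delay, where long-time asymptotics do not apply.

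For reversible chains, we do so with a family of exponential moment inequalities that joins Jensen's inequality to Wu's inequality [9], and we show that its coefficients are optimal. The proof uses Gross's method of a time-varying norm [10] and the Stroock-Varopoulos inequality (see [11]). Related inequalities between entropy, Fisher information and path rate functionals, with a constant parameter, appear in [12].

The best Gilbert-Elliott schedule puts extra packets at both ends of the block. This shape is known from linear estimation of the mean of an Ornstein-Uhlenbeck process [13], and the variance lost by uniform weights in autoregressive models is computed in [14]. Such variance comparisons correspond to code rates close to capacity, whereas our bounds are not restricted to that regime.

Section II sets up the model, and Section III states the bounds on the two exponents. Section IV treats the three classes of channels, and Section V concludes. The longer proofs are in the appendices.

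## II. System Modeling and Formulation

### A. Channel Model

A *path group* consists of $r\ge1$ paths that share a state $X_t$. The state is a stationary, irreducible, continuous-time Markov chain on a finite set, with generator $A$ and stationary law $p$. A packet sent on path $i$ at time $t$ is erased with probability $V_i(X_t)$. Given the states, erasures are independent. The chain is *reversible* if $p_xA_{xy}=p_yA_{yx}$ for all $x,y$. For a law $q$ and a function $W$, we write $q(W)=\sum_xq_xW(x)$.

A *Gilbert-Elliott path* is a group with $r=1$ and two states. It leaves the good state ($V=0$) at rate $\mu_g$ and the bad state ($V=1$) at rate $\mu_b$. It is reversible, and its loss probability is $\pi_b=\mu_g/(\mu_g+\mu_b)$.

There are $L$ independent groups of $J$ types, and a fixed fraction $\gamma_j>0$ of them has type $j$. The overhead $\alpha\in(0,1)$ is fixed. As in [1, Theorem II], bandwidth limits are not binding. Throughout, we assume that every type has a law $q$ on its states with
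$$q(V_i)>\alpha\qquad\text{for all } i. \tag{1}$$
This excludes groups on which some rate allocation keeps the loss rate at most $\alpha$ in every state. Gilbert-Elliott paths always satisfy (1).

### B. Coding Model

**Definition I.** A *scheme* with overhead $\alpha$ and delay $T$ has a period $\tau>0$, a frame size $K\ge1$ and a finite packet alphabet $\mathcal X$ with $|\mathcal X|\ge2$.

1. The frames $M_0,M_1,\dots$ are independent and uniform on $\mathcal X^K$. The sender obtains $M_k$ at time $k\tau$.
2. The times and paths of the packets are fixed in advance. Each packet is an arbitrary function of the frames obtained so far.
3. At most $\frac{Kt}{(1-\alpha)\tau}+o(t)$ packets are sent during $[0,t]$.
4. The receiver forms an estimate $\hat M_k$ from the channel outputs of the packets sent up to time $k\tau+T$.

Its loss probability is $P_E=\sup_k\mathbb P\{\hat M_k\ne M_k\}$. The optimal exponent is
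$$u^\star(T)=\limsup_{L\to\infty}-\frac1L\log\inf_{\text{schemes}}P_E .$$

The parameters $\tau$, $K$ and $\mathcal X$ may depend on $L$. The definition covers block, interleaved, convolutional and nonlinear codes. The block codes of [1] have $\tau=T$.

### C. Scheduling Problem

A *schedule* for a group is a tuple $w=(w_1,\dots,w_r)$ of finite nonnegative measures on $[0,T]$. Define
$$\Phi(w)=-\log\mathbb E\exp\Big(\sum_i\int(V_i(X_t)-\alpha)\,w_i(dt)\Big).$$

**Lemma I.** Choose a schedule $w^{(j)}$ for each type $j$. Sufficiently long MDS block codes, with packets distributed over paths and times in proportion to these schedules, achieve $P_E\le2\exp\big(-L\sum_j\gamma_j\Phi_j(w^{(j)})\big)$.

The proof is in Appendix A. Even spacing corresponds to $w_i(dt)=\lambda_i\,dt/T$. For one group, put
$$\Lambda(W)=\log\mathbb E\exp\Big(\frac1T\int_0^TW(X_t)\,dt\Big),\qquad u(T)=\sup_{\lambda\ge0}-\Lambda\Big(\sum_i\lambda_i(V_i-\alpha)\Big). \tag{2}$$
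For several types, $u(T)=\sum_j\gamma_ju_j(T)$.

By Cramér's theorem [15], this is the exponent of even spacing in the limit of many packets per path, with the rates of each type optimized. For Gilbert-Elliott paths it is exactly the exponent $\sum_j\gamma_ju_j(\alpha)$ of [1, Theorem II].

## III. Bounds on the Exponents

We drop the type index whenever one group is considered. For a law $q$ on its states, define
$$D(q)=\sum_xq_x\log\frac{q_x}{p_x},\qquad I(q)=\sup_{g>0}\;q\Big(-\frac{Ag}{g}\Big).$$
Both functions are nonnegative, bounded, convex and lower semicontinuous. We use two standard facts about the Donsker-Varadhan functional $I$ [8].

First, suppose $q>0$. Then the supremum is attained at some $g$, and the first-order condition says that $q$ is stationary for the rates $A_{xy}g_y/g_x$. We call this stationary chain the *tilted chain*. Its likelihood ratio with respect to the original chain on $[0,T]$ is
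$$\frac{q(X_0)}{p(X_0)}\,\frac{g(X_T)}{g(X_0)}\exp\Big(-\int_0^T\frac{Ag}{g}(X_t)\,dt\Big). \tag{3}$$
Under the tilted chain, the logarithm of (3) has mean $D(q)+TI(q)$.

Second, for a reversible chain and $f=q/p$,
$$I(q)=\tfrac12\sum_{x\ne y}p_xA_{xy}\big(\sqrt{f_y}-\sqrt{f_x}\big)^2, \tag{4}$$
and $g=\sqrt f$ is a maximizer when $q>0$.

The martingale in (3) also gives, for every $\psi>0$,
$$\mathbb E\Big[\psi(X_0)\psi(X_T)\exp\Big(-\int_0^T\frac{A\psi}{\psi}(X_t)\,dt\Big)\Big]=p(\psi^2). \tag{5}$$

Now define
$$F(T)=\min\{D(q)+TI(q):\ q(V_i)\ge\alpha\text{ for all }i\}.$$

**Lemma II.** $u^\star(T)\le\sum_j\gamma_jF_j(T)$.

The proof is in Appendix B. It remains to bound $u$ from below in terms of $F$.

**Definition II.** A pair $(a,b)$ of nonnegative numbers is *admissible* for a chain if, for all $T>0$ and all functions $W$,
$$\Lambda(W)\le\max_q\{q(W)-aD(q)-bTI(q)\}.$$

Jensen's inequality makes $(1,0)$ admissible. For reversible chains, Wu's inequality [9] makes $(0,1)$ admissible.

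If $(a,b)$ is admissible and $a>0$, then (2) gives
$$u(T)\ge\sup_{\lambda\ge0}\min_q\Big\{aD(q)+bTI(q)-\sum_i\lambda_i\big(q(V_i)-\alpha\big)\Big\}=aF(bT/a). \tag{6}$$
The equality is Lagrange duality, for which (1) is Slater's condition.

The next two lemmas are the main tools. They are proved in Appendices C and D.

**Lemma III.** Suppose the chain is reversible. For every continuously differentiable $c:[0,T]\to[-1,1]$ and every $W$,
$$\Lambda(W)\le\int_0^T\max_q\Big\{\frac{q(W)}{T}-\frac{c'(t)}{2}D(q)-\big(1-c(t)^2\big)I(q)\Big\}\,dt .$$
In particular, $(a,1-a^2)$ is admissible for every $a\in[0,1]$.

**Lemma IV.** For every chain with at most $s$ states, reversible or not, $\big(\frac1{16s+1},\frac1{16s+1}\big)$ is admissible.

## IV. Analysis of the Gain over Even Spacing

### A. Gilbert-Elliott Paths

We identify a law $q$ with its probability $y$ of the bad state. Then
$$D(y)=y\log\frac y{\pi_b}+(1-y)\log\frac{1-y}{1-\pi_b},\qquad I(y)=\Big(\sqrt{y\mu_b}-\sqrt{(1-y)\mu_g}\Big)^2 .$$
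Both functions vanish at $\pi_b$ and increase beyond it. A type with $\pi_b\ge\alpha$ therefore has $F=u=0$.

Suppose $\pi_b<\alpha$, and let $D,I,D',I'$ denote the values and derivatives at $\alpha$. Then $F(T)=D+TI$. Take $\psi=\sqrt{q/p}$ for the law $q$ with $y=\alpha$. We have
$$2\log\psi=D+D'(V-\alpha),\qquad-\frac{A\psi}{\psi}=I+I'(V-\alpha). \tag{7}$$
The first identity follows by substitution. For the second, the mean of $-A\psi/\psi$ is an affine function of $y$ that lies below $I(y)$ and touches it at $\alpha$.

Let $w^\star$ have density $I'$ on $[0,T]$ and an atom of mass $D'/2$ at each endpoint. By (5) and (7), $\Phi(w^\star)=D+TI$. Lemmas I and II now give
$$u^\star(T)=\sum_{j:\ \pi_{b,j}<\alpha}\gamma_j\big(D_j(\alpha)+TI_j(\alpha)\big). \tag{8}$$

**Theorem I.** Consider independent Gilbert-Elliott paths, with $\pi_{b,j}<\alpha$ for at least one type. For every $T>0$,

1. $u(T)<u^\star(T)<u(3T/2)$;
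2. $u^\star(T)<\frac54u(T)$.

For every $0<B<3/2$, there are a path type and an overhead with $u^\star(T)>u(BT)$. There are also a path type and an overhead with $u^\star(T)>1.138\,u(T)$.

The proof is in Appendix E.

**Remark I.** For a given target exponent, no code and no schedule can save one third of the delay required by the scheme of [1]. Every smaller fraction can be saved for some parameters. By (8), the rule of [1] that a type contributes *iff* $\pi_b<\alpha$ holds for all causal codes.

As an illustration, take $\mu_gT=1/5$, $\pi_b=0.015$ and $\alpha=0.1$, which are values used in [1]. Formula (2) gives $u\approx0.57$, and (8) gives $u^\star\approx0.63$. The schedule $w^\star$ sends about 9% of the packets at each end of the block and spaces the rest evenly.

### B. Reversible Hidden Markov Paths

This class includes every finite birth-death model of a congested buffer. We place no restriction on the number of states, the transition rates, or the number of paths in a group. Let $\varphi=(1+\sqrt5)/2$.

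**Theorem II.** If the chains of all types are reversible, then
$$u^\star(T)\le\varphi\,u(T).$$
For every $\alpha$, the constant $\varphi$ is the smallest possible, already for identical groups of two paths driven by a birth-death chain. Moreover, for every $B>0$, some such group has $u^\star(T)>u(BT)$.

To obtain the bound, note that $a=1/\varphi$ satisfies $1-a^2=a$. Lemma III and (6) give $u_j(T)\ge F_j(T)/\varphi$ for each type, and Lemma II completes the argument. The other claims rest on the following construction, proved in Appendix F.

**Lemma V.** For all $\alpha\in(0,1)$, $\rho\in(0,1]$, $t>0$ and $\epsilon>0$, there is a group of two paths, driven by a birth-death chain and satisfying (1), for which $u(1)>0$ and
$$\frac{u^\star(t)}{u(1)}\ge\frac{2\rho+t}{1+\rho^2}-\epsilon .$$

For $t=1$ and $\rho=1/\varphi$, the fraction on the right equals $\varphi$. For $t=1/B$ and $\rho=1$, it exceeds $1$. Rescaling time completes the proof of Theorem II.

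**Remark II.** The parabola in Lemma III is optimal. Suppose $(a,b)$, with $0<a\le1$ and $b>0$, is admissible for all reversible chains. By (6) and Lemma II, $u(1)\ge a\,u^\star(b/a)$. Lemma V with $\rho=a$ and $t=b/a$ then gives $2a^2+b\le1+a^2$, that is, $b\le1-a^2$.

### C. Arbitrary Hidden Markov Paths

A nonreversible chain can oscillate, and a schedule can place its packets at opposite phases of the oscillation. The gain is then unbounded, and the number of states determines its order.

**Theorem III.** If every chain has at most $s$ states, then
$$u^\star(T)\le(16s+1)\,u(T).$$
Conversely, for every $\alpha$ and $T$, there are identical independent paths ($r=1$) with $s$ states for which $u(T)>0$ and
$$\frac{u^\star(T)}{u(T)}\ge\Big(\frac{8}{\pi^4}-o(1)\Big)s\qquad\text{as }s\to\infty .$$

The bound follows from Lemma IV, (6) and Lemma II. The example is in Appendix G.

## V. Conclusion

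We have compared evenly spaced MDS coding with all causal schemes without feedback, in terms of the loss exponent for many paths. The worst-case gain is exactly $3/2$ in delay for Gilbert-Elliott paths, and exactly the golden ratio in exponent for reversible path groups. For general chains, it is linear in the number of states.

Two constants remain undetermined. The supremum of $u^\star(T)/u(T)$ lies between $1.138$ and $5/4$ for Gilbert-Elliott paths. It lies between $1.138$ and $\varphi$ for reversible models in which no two paths share a chain.

## Appendix A: Proof of Lemma I

The claim is trivial if all the measures vanish. Otherwise, fix $L$, set $\tau=T$, and use an $[N,K]$ MDS code with $K=\lceil(1-\alpha)N\rceil$ over a large enough field. Choose the paths and times of its packets so that their empirical distribution converges weakly to the normalized schedules as $N\to\infty$.

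Given the states, the fraction of lost packets has variance at most $1/N$. Almost surely, each trajectory has finitely many jumps, and none occurs at an atom of a schedule. Hence the lost fraction converges in probability to the weighted average of the $V_i(X_t)$.

Since $(N-K)/N\to\alpha$, we obtain
$$\limsup_{N\to\infty}P_E\le\mathbb P\Big\{\sum_{\text{groups}}\sum_i\int(V_i(X_t)-\alpha)\,w_i(dt)\ge0\Big\}.$$
The exponential Markov inequality and the independence of the groups bound the right side by $\exp\big(-L\sum_j\gamma_j\Phi_j(w^{(j)})\big)$. ∎

## Appendix B: Proof of Lemma II

**Sketch of the proof:** We tilt the channel until it cannot carry the source, so that some frame is lost with constant probability. As in [6], [7], the decoder is given the earlier frames. The tilt then has to be paid for on one window of length $T$ only.

**Proof:** Choose positive laws $q_j$ with $\beta=\min_{j,i}q_j(V_{j,i})>\alpha$, and put
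$$G=\sum_j\gamma_j\big(D_j(q_j)+TI_j(q_j)\big).$$
By mixing a minimizer for $F_j$ with a positive law satisfying (1), and using convexity, we can make $G$ arbitrarily close to $\sum_j\gamma_jF_j(T)$. It therefore suffices to show $u^\star(T)\le G$.

Let $\mathbb Q$ be the law under which every group follows its tilted chain, with the erasure mechanism unchanged. Under $\mathbb Q$, each packet is erased with probability at least $\beta$.

Fix a scheme, and let $m=K\log_2|\mathcal X|\ge1$. Let $\Omega$ consist of all state trajectories and erasure indicators. Let $Y$ be the channel output up to time $n\tau+T$. With entropies in bits under $\mathbb Q$,
$$H(Y\mid\Omega)\le\frac{1-\beta}{1-\alpha}\,nm+o(n).$$
The frames are independent of $\Omega$, so
$$\sum_{k<n}H(M_k\mid M_0,\dots,M_{k-1},Y,\Omega)\ge\frac{\beta-\alpha}{1-\alpha}\,nm-o(n).$$
For large $n$, some term is at least $(\beta-\alpha)m$. Fix its index $k$.

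Consider a modified decoder that is given $M_0,\dots,M_{k-1}$, the states at time $k\tau$, and the output during the window $[k\tau,k\tau+T]$. It computes the packets sent before $k\tau$ from the earlier frames. It draws their erasures from the $\mathbb P$-conditional law given the states at $k\tau$, and then runs the original decoder. Let $\mathcal E$ be the event that it errs.

By the Markov property, $\mathbb P(\mathcal E)\le P_E$. Under $\mathbb Q$, Fano's inequality gives $(\beta-\alpha)m\le h_2(\mathbb Q(\mathcal E))+m\,\mathbb Q(\mathcal E)$, where $h_2$ is the binary entropy. Since $m\ge1$, we get $\mathbb Q(\mathcal E)\ge e_0$ for a constant $e_0>0$ depending only on $\beta-\alpha$.

Given the trajectories on the window, $\mathcal E$ has the same probability under $\mathbb P$ and $\mathbb Q$. Let $\ell$ be the logarithm of $d\mathbb Q/d\mathbb P$ for these trajectories. Its distribution does not depend on $k$ or on the scheme. By (3) and the law of large numbers, $\ell/L\to G$ in $\mathbb Q$-probability. Thus, for every $\epsilon>0$ and uniformly over schemes,
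$$P_E\ge e^{-L(G+\epsilon)}\,\mathbb Q\big(\mathcal E\cap\{\ell\le L(G+\epsilon)\}\big)\ge(e_0-o(1))\,e^{-L(G+\epsilon)}.\qquad∎$$

## Appendix C: Proof of Lemma III

Since $D$ and $I$ are bounded, we may assume $|c|<1$. The general case follows by applying the result to $(1-\epsilon)c$ and letting $\epsilon\to0$.

Let $g_t(x)=\mathbb E\big[\exp\big(\frac1T\int_0^tW(X_v)\,dv\big)\mid X_0=x\big]$. Then $g_0=1$ and $\partial_tg=Ag+Wg/T$. Define the time-dependent quantities
$$\theta=\frac{1+c}{2},\qquad\Psi=\theta\log p(g^{1/\theta}),\qquad f=\frac{g^{1/\theta}}{p(g^{1/\theta})},\qquad q_x=p_xf_x .$$
We have $\Psi(0)=0$. Since $1/\theta\ge1$, we also have $\Psi(T)\ge\log p(g_T)=\Lambda(W)$. Differentiation gives
$$\Psi'=\theta'\big[\log p(g^{1/\theta})-q(\log g^{1/\theta})\big]+q\Big(\frac{\partial_tg}{g}\Big)=-\frac{c'}{2}D(q)+\frac{q(W)}{T}+p\big(f^{1-\theta}Af^{\theta}\big).$$
By reversibility, the last term equals
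$$-\tfrac12\sum_{x\ne y}p_xA_{xy}\big(f_y^{\theta}-f_x^{\theta}\big)\big(f_y^{1-\theta}-f_x^{1-\theta}\big).$$

Write $f_y/f_x=e^{2z}$. The power series of $\cosh$ shows that $\cosh(cz)-1\le c^2(\cosh z-1)$. This yields the Stroock-Varopoulos inequality
$$\big(f_y^{\theta}-f_x^{\theta}\big)\big(f_y^{1-\theta}-f_x^{1-\theta}\big)=2\sqrt{f_xf_y}\,\big(\cosh z-\cosh(cz)\big)\ge(1-c^2)\big(\sqrt{f_y}-\sqrt{f_x}\big)^2 .$$
By (4), $\Psi'\le q(W)/T-\frac{c'}2D(q)-(1-c^2)I(q)$. Maximizing over $q$ and integrating proves the inequality.

For the last claim, take $c(t)=a(2t/T-1)$. Then $c'/2=a/T$ and $1-c^2\ge1-a^2$. ∎

## Appendix D: Proof of Lemma IV

**Sketch of the proof:** We move the transition rates a fraction $1/(8s)$ of the way toward the tilted rates. After its loops are erased, a trajectory has fewer than $s$ jumps. This bounds the jump part of the likelihood ratio in terms of an increment whose mean is zero.

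**Proof:** We first show that, for every $g>0$ and $U=-Ag/g$,
$$\mathbb E\exp\Big(\frac1{16s}\int_0^TU(X_t)\,dt\Big)\le1. \tag{9}$$

Put $\epsilon=1/(8s)$, $\xi=\log g$ and $h(z)=\log(1-\epsilon+\epsilon e^z)$. Let $S$ be the sum of $h(\xi_y-\xi_x)$ over the jumps $x\to y$ in $[0,T]$. The chain with initial law $p$ and rates $A_{xy}(1-\epsilon+\epsilon g_y/g_x)$ has likelihood ratio $\exp\big(S+\epsilon\int_0^TU\big)$, whose mean is $1$. By the Cauchy-Schwarz inequality, (9) follows once we show $\mathbb Ee^{-S}\le1$.

Order the states by increasing $\xi$. Define a function $\zeta$ on the states by replacing each gap between consecutive values of $\xi$ with the minimum of that gap and $2$. Consider a jump with $\xi$-increment $z$ and $\zeta$-increment $d$. We claim that
$$h(z)\ge\epsilon d+\frac\epsilon2\chi(d),\qquad\text{where }\chi(d)=\frac{d^2}{2+|d|}. \tag{10}$$

- If $d\le-2$, then $\chi(d)\le|d|-1$. The right side of (10) is at most $-3\epsilon/2$, and $-3\epsilon/2\le\log(1-\epsilon)\le h(z)$.
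- If $d>-2$, then $z\ge d$, because a downward jump of this size crosses no shortened gap. So $h(z)\ge h(d)$. We have $h(0)=0$, $h'(0)=\epsilon$ and $h''(v)\ge\epsilon(1-\epsilon)e^{-|v|}$. Integrating twice gives $h(d)\ge\epsilon d+\frac\epsilon2(e^{-|d|}-1+|d|)$. Now (10) follows from $e^{-v}\ge\frac{2-v}{2+v}$ for $v\ge0$.

Since $h(z)\ge\epsilon z$, a closed loop of jumps contributes a nonnegative amount to $S$. Erasing loops leaves fewer than $s$ jumps, whose $\zeta$-increments sum to $Z=\zeta(X_T)-\zeta(X_0)$. Note that $|Z|\le2s$.

Pad these increments with zeros to obtain $s$ terms. By (10) and the convexity of $\chi$,
$$S\ge\epsilon Z+\frac\epsilon2\,s\,\chi(Z/s)\ge\epsilon Z+\frac{\epsilon Z^2}{8s}=\epsilon Z+(\epsilon Z)^2 .$$
As $|\epsilon Z|\le1/4$, this implies $e^{-S}\le1-\epsilon Z$. Stationarity gives $\mathbb EZ=0$, which proves (9).

Now fix $W$. Let $\mathbb P_W$ be the law on trajectories with density proportional to $\exp\big(\frac1T\int_0^TW(X_t)\,dt\big)$. Let $\Delta$ be its relative entropy with respect to $\mathbb P$, and let $q$ be the time average of its marginals. Then $\Lambda(W)=q(W)-\Delta$.

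Data processing and convexity give $\Delta\ge D(q)$. The variational formula for relative entropy and (9) give $\Delta\ge\frac{T}{16s}\,q(-Ag/g)$ for every $g>0$, so $16s\,\Delta\ge TI(q)$. Adding the two bounds yields $(16s+1)\Delta\ge D(q)+TI(q)$. ∎

## Appendix E: Proof of Theorem I

**Sketch of the proof:** We choose $c$ in Lemma III so that the inner maximum is attained at $y=\alpha$ at all times. The constant $3/2$ comes from $\int_0^T(1-c^2)\,dt>2T/3$. The examples have an overhead close to $\pi_b$.

**Proof:** By (8), it suffices to treat one type with $\pi_b<\alpha$. Write $F=D+TI$ and $x=\frac1T\int_0^TV(X_t)\,dt$.

*1) Strict improvement.* By (3) and (7), the tilted chain $\mathbb Q$ with $y=\alpha$ has likelihood ratio $\exp\big(F+\int(V-\alpha)\,dw^\star\big)$. Hence
$$\mathbb Ee^{\lambda(x-\alpha)}=e^{-F}\,\mathbb E_{\mathbb Q}\exp\Big((\lambda-TI')(x-\alpha)-\frac{D'}{2}\big(V(X_0)+V(X_T)-2\alpha\big)\Big).$$
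The exponent on the right has mean zero under $\mathbb Q$. It is not almost surely constant, because $D'>0$, the endpoint states are random, and $x$ is nondegenerate given them. By Jensen's inequality, $\mathbb Ee^{\lambda(x-\alpha)}>e^{-F}$ for every $\lambda$. The supremum in (2) is attained, since $\mathbb P\{x=1\}>0$. Thus $u(T)<F$.

*2) The factor $3/2$.* Let $v=TI'/D'$, and choose $\omega\in(0,\pi/2)$ with $\omega\tan\omega=v$. Set
$$c(t)=\frac{\tan\big(\omega(2t/T-1)\big)}{\tan\omega},\qquad\text{so that}\qquad\frac{c'}{2}=\frac{\omega\cot\omega+vc^2}{T}. \tag{11}$$
With $\lambda=D'\omega\cot\omega+TI'$, we have
$$\frac{c'}{2}D'+(1-c^2)I'=\frac\lambda T\qquad\text{for all }t.$$

Apply Lemma III to $W=\lambda(V-\alpha)$. The function being maximized is concave in $y$, and its derivative vanishes at $y=\alpha$. Since $c$ increases from $-1$ to $1$,
$$u(T)\ge D+I\int_0^T(1-c^2)\,dt. \tag{12}$$
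The tangent is strictly convex on $[0,\pi/2)$, so $|c(t)|<|2t/T-1|$ except at three points. Therefore $u(T)>D+\frac23TI$. Replacing $T$ with $3T/2$ gives $u(3T/2)>u^\star(T)$.

*3) The factor $5/4$.* Integrating the second equation in (11) gives $\int_0^Tc^2\,dt=T(1-\omega\cot\omega)/v$.

Let $y_0$ be the bad-state probability of the law proportional to $p\psi$. Since $p(A\psi)=0$, (7) gives $\alpha-y_0=I/I'$. The odds of $y_0$ are the geometric mean of those of $\pi_b$ and $\alpha$, so the slope of $D(y)$ at $y_0$ is $D'/2$. By convexity,
$$D\ge\frac{D'}{2}(\alpha-y_0)=\frac{TI}{2v}.$$
Together with (12), this yields
$$\frac{F-u(T)}{F}\le\frac{1-\omega\cot\omega}{\frac12+\omega\tan\omega}.$$

In the expansion $1-\omega\cot\omega=\sum_{k\ge1}a_k\omega^{2k}$, all coefficients are positive, with $a_1=1/3$ and $a_2=1/45$. The identity $\tan\omega=\cot\omega-2\cot2\omega$ gives $\omega\tan\omega=\sum_k(4^k-1)a_k\omega^{2k}$. Hence
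$$\tfrac12+\omega\tan\omega-5(1-\omega\cot\omega)>\tfrac12-\tfrac23\omega^2+\tfrac29\omega^4=\tfrac29\big(\omega^2-\tfrac32\big)^2\ge0 .$$
Thus $u(T)>\frac45F$.

*4) Examples.* We use the following standard consequence of Taylor's theorem. If $Z$ is bounded, with mean zero and positive variance, then
$$\sup_{\lambda\ge0}\{\lambda\epsilon-\log\mathbb Ee^{\lambda Z}\}\sim\frac{\epsilon^2}{2\operatorname{Var}Z}\qquad\text{as }\epsilon\downarrow0. \tag{13}$$

Put $z=(\mu_g+\mu_b)T$. The covariance of $V(X_0)$ and $V(X_t)$ is $\pi_b(1-\pi_b)e^{-zt/T}$, so
$$\operatorname{Var}x=2\pi_b(1-\pi_b)\,\frac{z-1+e^{-z}}{z^2}.$$
As $\alpha\downarrow\pi_b$, we have $D\sim\frac{(\alpha-\pi_b)^2}{2\pi_b(1-\pi_b)}$ and $TI\sim zD/2$. Consequently,
$$\frac{u^\star(T)}{D}\to1+\frac z2,\qquad\frac{u(T)}{D}\to\frac{z^2}{2(z-1+e^{-z})}=1+\frac z3+O(z^2).$$
If $B<3/2$, then $1+Bz/3+O(z^2)<1+z/2$ for small $z$. Thus $u(BT)<u^\star(T)$ for $\alpha$ close to $\pi_b$. For $z=3$, the ratio $u^\star(T)/u(T)$ tends to $5(2+e^{-3})/9>1.138$. ∎

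## Appendix F: Proof of Lemma V

**Sketch of the proof:** The chain has a normal state and a rare congested state, joined by a long ramp that is crossed quickly. Path 1 is degraded in the congested state, and path 2 on the ramp. Under even spacing, one congestion episode that just fits inside the block damages both paths. The better schedule uses path 1 only at the two ends of the block.

**Proof:** Fix $\delta>0$, $\sigma=\rho\delta$ and $\eta\in(0,1/8)$. For large $n$, put
$$R=\frac{(1-\eta)n}{2\eta\sinh\sigma}.$$
The symbols $O$ and $o$ refer to $n\to\infty$ with the other parameters fixed.

The states are $0,\dots,n$, and the ramp is $\mathcal R=\{1,\dots,n-1\}$. On the ramp, the chain moves up at rate $Re^{-\delta}$ and down at rate $Re^{\delta}$. It moves from $0$ to $1$ at rate $e^{-\delta}$, and from $n$ to $n-1$ at rate $e^{\delta}$.

Detailed balance gives $p_k=m_ke^{-2\delta k}/C$, where $m_0=m_n=1$ and $m_k=1/R$ on the ramp. The normalizing constant satisfies $1\le C\le2+n/R=O(1)$.

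With $\nu=\min\{\alpha,1-\alpha\}$, define
$$V_1=\alpha+\nu\big(\mathbf 1_{\{n\}}-\tfrac12+2\eta\big),\qquad V_2=\alpha+\nu\big(\mathbf 1_{\mathcal R}-\eta\big).$$
Both take values in $[0,1]$. A law with mass $1/2$ at $n$ and mass $1/2$ on the ramp satisfies (1).

*1) Lower bound on $u^\star(t)$.* Let $\psi(k)=e^{\delta k}$ and $\kappa=2R(\cosh\delta-1)$. Direct computation gives
$$p(\psi^2)=O(1),\qquad\log\psi\ge n\delta\,\mathbf 1_{\{n\}},\qquad-A\psi/\psi\ge\kappa\,\mathbf 1_{\mathcal R}-1 .$$
Let $w_1$ have atoms of mass $n\delta/\nu$ at $0$ and $t$. Let $w_2$ have density $\kappa/\nu$ on $[0,t]$. By (5),
$$\Phi(w)\ge2n\delta\big(\tfrac12-2\eta\big)+\kappa\eta t-t-\log p(\psi^2).$$
Lemma I now gives
$$\frac{u^\star(t)}{n}\ge(1-4\eta)\delta+t(1-\eta)\frac{\cosh\delta-1}{\sinh\sigma}-o(1). \tag{14}$$

*2) Upper bound on $u(1)$.* Let $x_1$ and $x_2$ be the times spent in state $n$ and on the ramp during $[0,1]$. Define the event $\mathcal G=\{x_1\ge1-4\eta,\ x_2\ge2\eta\}$.

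For any $\lambda_1,\lambda_2\ge0$, the objective in (2) equals $z-\log\mathbb Ee^{Z}$, where
$$Z=\nu(\lambda_1x_1+\lambda_2x_2),\qquad z=\nu\big(\lambda_1(\tfrac12-2\eta)+\lambda_2\eta\big).$$
We have $Z\ge0$ always, and $Z\ge2z$ on $\mathcal G$. Therefore
$$\log\mathbb Ee^Z\ge\max\{0,\ 2z+\log\mathbb P(\mathcal G)\}\ge z+\tfrac12\log\mathbb P(\mathcal G).$$
This holds for every rate allocation, so $u(1)\le-\frac12\log\mathbb P(\mathcal G)$.

Condition on $X_{1/2}=n$. By reversibility, the two halves of the trajectory, read outward from time $1/2$, are independent copies of the chain started at $n$. The event $\mathcal G$ occurs if each half first stays at $n$ for a time in $[\frac12-2\eta,\frac12-\eta]$ and then stays on the ramp for time $\eta$.

The first requirement has a positive probability that does not depend on $n$. Let $P_{\mathcal R}$ be the probability of the second, starting from $n-1$. Since $\log p_n=-2n\delta+O(1)$,
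$$u(1)\le n\delta-\log P_{\mathcal R}+O(1). \tag{15}$$

To estimate $P_{\mathcal R}$, consider the walk on $\mathbb Z$ with the ramp rates. Compare it with the walk whose rates are $Re^{-\sigma}$ up and $Re^{\sigma}$ down. If $H$ is the net descent during $[0,\eta]$, the likelihood ratio of the first walk to the second is
$$\exp\big((\delta-\sigma)H-2R\eta(\cosh\delta-\cosh\sigma)\big).$$

Under the second walk, $H$ has mean $(1-\eta)n$ and variance $O(n)$. That walk never rises above its starting point with probability $1-e^{-2\sigma}$. By Kolmogorov's inequality, it stays within $n^{2/3}$ of its mean throughout $[0,\eta]$ with probability $1-o(1)$. When both events occur and $n$ is large, it stays on the ramp. Hence
$$\log P_{\mathcal R}\ge(1-\eta)n\Big(\delta-\sigma-\frac{\cosh\delta-\cosh\sigma}{\sinh\sigma}\Big)-o(n). \tag{16}$$

*3) The ratio.* For large $n$ we have $u(1)>0$, by (14) and the bound $u^\star(1)\le\varphi\,u(1)$ already proved. In (14), (15) and (16), let $n\to\infty$ and then $\eta\to0$. The resulting lower bound on $u^\star(t)/u(1)$ tends to
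$$\frac{\delta\sinh\sigma+t(\cosh\delta-1)}{\sigma\sinh\sigma+\cosh\delta-\cosh\sigma}.$$
As $\delta\to0$ with $\sigma=\rho\delta$, this tends to $(2\rho+t)/(1+\rho^2)$. ∎

## Appendix G: Proof of the Second Part of Theorem III

Rescale time so that $T=1$. For $s\ge3$, let the chain move around $\mathbb Z/s\mathbb Z$ by jumps $k\to k+1$ at rate $R=\pi/\sin(2\pi/s)$. Its stationary law is uniform.

Put $Y_t=\cos(2\pi X_t/s)$. It has mean zero, and
$$\mathbb E\,Y_0Y_t=\tfrac12\operatorname{Re}\exp\big(Rt(e^{2\pi\mathrm i/s}-1)\big)=\tfrac12e^{-\pi t\tan(\pi/s)}\cos(\pi t).$$
As $s\to\infty$, it follows that
$$\operatorname{Var}\int_0^1Y_t\,dt\to\int_0^1(1-t)\cos(\pi t)\,dt=\frac{2}{\pi^2},$$
whereas
$$\operatorname{Var}\frac{Y_0+Y_1}{2}=\frac{1-e^{-\pi\tan(\pi/s)}}{4}\sim\frac{\pi^2}{4s}.$$

Let $V(k)=\alpha+\frac\nu2\big(\cos(2\pi k/s)-\epsilon\big)$, where $\nu=\min\{\alpha,1-\alpha\}$ and $0<\epsilon<1$. Then $0\le V\le1$, condition (1) holds, and $u(1)>0$.

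Apply Lemma I to schedules with equal atoms at $0$ and $1$, and optimize their mass. By (13), the lower limit of $u^\star(1)/u(1)$ as $\epsilon\downarrow0$ is at least the ratio of the two variances. This ratio is $(8/\pi^4+o(1))s$. Choosing $\epsilon$ small enough for each $s$ proves the claim. ∎
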